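\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\unitary}{\mathrm{U}}

\title{The support and rigidity of orthogonally induced random quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which $n$-tuples of density matrices are the partial traces of $n$ orthonormal vectors in a bipartite Hilbert space $\mathcal H_A\otimes\mathcal H_B$ with dimensions $d_A,d_B\geq2$. These tuples form the support of the joint distribution of the orthogonally induced random states, whose average is the Grassmannian ensemble. We prove that every tuple of states of rank at most $d_B$ occurs if and only if $n\leq d_B$. The joint distribution is absolutely continuous with respect to that of $n$ independent induced states if $n<d_B\min\{d_A,d_B\}$ and is singular otherwise, and we compute the dimension of its support in all cases. For $d_A>d_B$ and $n\geq2$, the partial traces almost surely determine the vectors, up to phases and one unitary on $\mathcal H_B$, if and only if $n\geq d_B^2$. Lastly, there is an absolute constant $\alpha>0$ such that $n\leq\alpha\, d_B\min\{d_A,d_B\}$ independent induced states are the partial traces of orthonormal vectors with probability at least $1-e^{-d_B/2}$.
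\end{abstract}

\section{Introduction}

A standard way to model a generic mixed state in quantum information theory is to couple a system $\mathcal H_A$ to an environment $\mathcal H_B$, choose a uniformly random unit vector in $\mathcal H_A\otimes\mathcal H_B$, and trace out the environment. The result is the \textit{induced ensemble} \cite{page,zs}. Gadhave, Ghorbanpour, Hickey, Khalkhali, Klingler, Pagliaroli and Parks \cite{grass} recently replaced the single vector by Haar-distributed orthonormal vectors $\psi_1,\dots,\psi_n$. They call the marginals
\[
\rho_j=\Tr_B(|\psi_j\rangle\langle\psi_j|),\qquad 1\leq j\leq n,
\]
\textit{orthogonally induced} states, and they call the law of their average the \textit{Grassmannian ensemble}.

Each $\rho_j$ is an induced state. It is shown in \cite{grass} that the $\rho_j$ are asymptotically free when $n$ is fixed and the dimensions $d_A,d_B$ grow proportionally. Independent induced states behave in the same way, so the limiting moments retain no sign of orthogonality. The joint distribution itself is not determined there. This suggests a basic question: \textit{how many vectors does it take before their orthogonality constrains their marginals?} Equivalently, which states $\rho_1,\dots,\rho_n$ have mutually orthogonal purifications with an environment of dimension $d_B$?

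Related work treats either less information than the whole tuple or special tuples. The quantum marginal problem and its random version \cite{cdkw,cm} concern one operator with prescribed spectrum, and thus apply to the average of the $\rho_j$. Li and Poon \cite{lp} determine which environment dimensions are compatible with a prescribed average. Korzekwa, Czach\'orski, Pucha{\l}a and \.Zyczkowski \cite{kcpz} prescribe only the diagonals of the $\rho_j$, with $n=d_A$, and show that an environment of dimension $n$ suffices. The case $\rho_1=\dots=\rho_n$ is the problem of deterministic dense coding \cite{mor}. The closest analogue of our question about the joint distribution is a theorem of Karabegov \cite{kar}, which says that the map $U\mapsto(|U_{jl}|^2)$ from unitary to doubly stochastic matrices is a submersion almost everywhere.

We find two exact thresholds, valid for all $d_A,d_B\geq2$. Put $r=\min\{d_A,d_B\}$. For $n\leq d_B$, and only then, there is no constraint other than $\rank\rho_j\leq d_B$. For $d_B<n<rd_B$ the marginals must satisfy further inequalities but no further equations, and their joint distribution has a density with respect to independent induced states. From $n=rd_B$ on, they lie in a set of positive codimension, which we compute. A parameter count shows that equations must appear by this point, and the work lies in showing that they appear no earlier. The inequalities of the middle range are also weak: for $n$ up to a small absolute constant times $rd_B$, independent induced states satisfy all of them with probability at least $1-e^{-d_B/2}$.

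When $d_A>d_B$, the second threshold $n=d_B^2$ is reached before the vectors span the whole space, and it has a further meaning. One mixed state has many purifications. Yet from this point on, and for no smaller $n\geq2$, the marginals almost surely have only one family of orthogonal purifications, up to phases and a common change of basis in the environment.

The paper has two parts. Section 2 contains the exact results, which rest on a second variation on the unitary group, a one-parameter deformation of orthonormal families, and an idea from rigidity theory. Section 3 contains the high-probability result, which combines a relative entropy bound with concentration of measure.

\section{Orthogonal purifications}

Throughout, $d_A,d_B\geq2$, $m=d_Ad_B$, $r=\min\{d_A,d_B\}$ and $1\leq n\leq m$. We identify $\mathcal H=\mathcal H_A\otimes\mathcal H_B$ with the space of complex $d_A\times d_B$ matrices, with inner product $\langle G,F\rangle=\Tr(G^*F)$. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $\|\cdot\|$ for the operator norm, and $\im X=(X-X^*)/2i$ for a square matrix $X$.

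Let $\mathbb S$ be the unit sphere of $\mathcal H$, with uniform probability measure $\sigma$. The marginal of $G\in\mathbb S$ is $GG^*$, which ranges over the set $\mathcal D$ of states on $\mathcal H_A$ of rank at most $d_B$. Define
\[
\mu:\mathbb S^n\to\mathcal D^n,\qquad \mu(G_1,\dots,G_n)=(G_1G_1^*,\dots,G_nG_n^*).
\]
For $G\in\mathbb S^n$ and $U\in\unitary(d_B)^n$, set $GU=(G_1U_1,\dots,G_nU_n)$. By the unitary freedom of purifications, the fibres of $\mu$ are exactly the orbits of this action.

\begin{definition}
A \textit{frame} is an orthonormal $n$-tuple in $\mathcal H$. Let $\mathcal V_n\subset\mathbb S^n$ be the set of frames, with its Haar probability measure. We denote by $\mathbb Q_n$ the law of $\mu(G)$ for a Haar frame $G$, and by $\mathbb P_n=\mu_*\sigma^{\otimes n}$ the law of $n$ independent induced states. The support of $\mathbb Q_n$ is $\Sigma_n=\mu(\mathcal V_n)$, the set of tuples that \textit{admit orthogonal purifications}.
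\end{definition}

\begin{remark}\label{rem:generic}
The set $\mathcal V_n$ is a connected real analytic manifold. Hence, if a matrix depending polynomially on $G$ and $\overline G$ has rank at least $k$ at one frame, it has rank at least $k$ at almost every frame. The set $\Sigma_n$ is semialgebraic, and its dimension is the almost sure rank of the differential of $\mu|_{\mathcal V_n}$. Away from a semialgebraic subset of smaller dimension, $\Sigma_n$ is locally a smooth submanifold of that dimension; see \cite[Chapters 2 and 9]{bcr}.
\end{remark}

\subsection{Second variation and full support}

We will choose the purifications one at a time. Each step requires a unitary matrix in a given linear subspace, and we find it by showing that a sum of squares has no nonzero local minimum. This is in the spirit of the analysis of the frame potential in \cite{bf}. The combinatorial input is a variant, for pairs, of the problem of Manickam and Mikl\'os \cite{mm}.

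\begin{lemma}\label{lem:pairs}
If $x_1,\dots,x_d$ are real numbers with positive sum, then $x_p+x_q>0$ for at least $2d-2$ ordered pairs $(p,q)$, where $p=q$ is allowed.
\end{lemma}

\begin{proof}
We use induction on $d$ and assume that $x_1\geq\dots\geq x_d$. If $x_1+x_d>0$, as always happens for $d\leq2$, then all $2d-1$ pairs containing the index $1$ count. Otherwise $x_2+\dots+x_{d-1}>0$. For $d=3$ this gives $x_1\geq x_2>0$, and hence four pairs. For $d\geq4$ it gives $x_2+x_3>0$, so the five pairs $(1,1),(1,2),(2,1),(1,3),(3,1)$ count. The induction hypothesis, applied to $x_2,\dots,x_{d-1}$, supplies $2d-6$ more.
\end{proof}

\begin{prop}\label{prop:unitary}
Let $Z_1,\dots,Z_k\in M_d(\mathbb C)$ with $k<d$. Then every local minimum of $U\mapsto\sum_j|\Tr(Z_jU)|^2$ on $\unitary(d)$ is a zero. In particular, some unitary $U$ satisfies $\Tr(Z_jU)=0$ for all $j$.
\end{prop}

\begin{proof}
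Replacing $Z_j$ by $Z_jU$, we may assume that the local minimum is at $I$. Define $f(M)=(\Tr(Z_jM))_j\in\mathbb C^k$, and suppose that $v=f(I)\neq0$. The matrix $X=\sum_j\overline{v_j}Z_j$ satisfies $\langle v,f(M)\rangle=\Tr(XM)$, and so $\Tr X=|v|^2>0$. For Hermitian $H$,
\begin{equation}\label{eq:taylor}
|f(e^{itH})|^2=|v|^2-2t\im\Tr(XH)+t^2\big(|f(H)|^2-\re\Tr(XH^2)\big)+\mathcal O(t^3).
\end{equation}
The linear term vanishes for every $H$. Thus $X$ is Hermitian, and $f$ maps the Hermitian matrices into the real hyperplane $\{w:\im\langle v,w\rangle=0\}$, whose dimension is $2k-1\leq2d-3$.

In an eigenbasis of $X$, with eigenvalues $x_p$, we have
\[
\Tr(XH^2)=\frac12\sum_{p,q}(x_p+x_q)|H_{pq}|^2.
\]
By Lemma \ref{lem:pairs}, this form is positive definite on a real space of Hermitian matrices of dimension at least $2d-2$. That space contains some $H\neq0$ with $f(H)=0$. For this $H$ the quadratic term in \eqref{eq:taylor} is negative, which is a contradiction.
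\end{proof}

\begin{theorem}\label{thm:support}
We have $\Sigma_n=\mathcal D^n$ if and only if $n\leq d_B$.
\end{theorem}

\begin{proof}
Let $n\leq d_B$, and suppose that orthonormal purifications $G_1,\dots,G_k$ of the first $k<n$ states have been chosen. Take any purification $F$ of $\rho_{k+1}$. Proposition \ref{prop:unitary} with $Z_j=G_j^*F$ gives a purification $FU$ orthogonal to $G_1,\dots,G_k$.

Conversely, all purifications of a pure state $|u\rangle\langle u|$ lie in $u\otimes\mathcal H_B$. Hence at most $d_B$ copies of this state admit orthogonal purifications.
\end{proof}

\begin{remark}
A frame is the Stinespring isometry of a channel with at most $d_B$ Kraus operators. Theorem \ref{thm:support} therefore says that any assignment $|j\rangle\langle j|\mapsto\rho_j$, $1\leq j\leq n$, extends to a quantum channel with at most $\max\{n,\rank\rho_1,\dots,\rank\rho_n\}$ Kraus operators. For $n=d_A$ this is the bound of \cite{kcpz}, now with the entire output states prescribed.
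\end{remark}

\subsection{The dimension of the support}

Let $\mathcal Y$ be the real space of Hermitian $n\times n$ matrices with zero diagonal, which has dimension $n(n-1)$. Define $\gamma:\mathbb S^n\to\mathcal Y$ by $\gamma(G)_{jl}=\langle G_j,G_l\rangle-\delta_{jl}$, so that $\mathcal V_n=\gamma^{-1}(0)$. If $H=(H_1,\dots,H_n)$ is a tuple of Hermitian $d_B\times d_B$ matrices, the derivative of $\gamma$ along the curve $(G_je^{itH_j})_j$ at $t=0$ is the matrix
\begin{equation}\label{eq:R}
R_G(H)_{jl}=i\Tr\big(G_j^*G_l(H_l-H_j)\big).
\end{equation}
Collecting the terms that contain $H_j$ gives, for $Y\in\mathcal Y$,
\begin{equation}\label{eq:adjoint}
\Tr\big(YR_G(H)\big)=2\sum_j\Tr\big(H_j\im(G_j^*\Psi_j)\big),\qquad \Psi_j=\sum_lY_{lj}G_l.
\end{equation}
At a frame, $R_G$ vanishes on the tuples $(H_0+t_1I,\dots,H_0+t_nI)$ with $H_0$ Hermitian and $t_j$ real. We call these the \textit{trivial directions}. They form a space of dimension $d_B^2+n-1$, so
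\begin{equation}\label{eq:upper}
\rank R_G\leq(n-1)(d_B^2-1).
\end{equation}

Formula \eqref{eq:R}, read for arbitrary $H\in M_{d_B}(\mathbb C)^n$, is the complexification of $R_G$ and has the same rank. To compute this rank we deform a frame by a complex reflection. Karabegov \cite{kar} also uses complex reflections as test points and diagonalizes the resulting operator by symmetry. Here we instead take the leading coefficient in the parameter of the reflection.

\begin{lemma}\label{lem:rank}
Let $J\subset\{1,\dots,n\}$ with $|J|<rd_B$. For almost every frame $G$, the $|J|(n-1)$ linear forms
\[
H\mapsto R_G(H)_{jl},\qquad j\in J,\quad l\in\{1,\dots,n\}\setminus\{j\},
\]
on $M_{d_B}(\mathbb C)^n$ are linearly independent over $\mathbb C$.
\end{lemma}

\begin{proof}
Fix $\Phi\in\mathbb S$ of rank $r$. The space $\mathcal W=\Phi M_{d_B}(\mathbb C)$ contains $\Phi$ and has dimension $rd_B$. Given a frame, write $G_j=c_j\Phi+F_j$ with $F_j\perp\Phi$, and define $\ell_j(M)=\langle F_j,\Phi M\rangle$ for $M\in M_{d_B}(\mathbb C)$. Since $|J|<rd_B$, there is a frame with $G_j\in\mathcal W\cap\Phi^\perp$ for all $j\in J$, and for it the forms $(\ell_j)_{j\in J}$ are independent. By Remark \ref{rem:generic}, we can fix a frame for which these forms are independent and all the $c_j$ are nonzero.

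For $|x|=1$, the vectors $G_j(x)=xc_j\Phi+F_j$ again form a frame, and
\[
G_j(x)^*G_l(x)=x\,c_lF_j^*\Phi+\big(\overline{c_j}c_l\Phi^*\Phi+F_j^*F_l\big)+x^{-1}\overline{c_j}\Phi^*F_l.
\]
Thus $R_{G(x)}=xR_1+R_0+x^{-1}R_{-1}$, where
\[
R_1(H)_{jl}=ic_l\big(\ell_j(H_l)-\ell_j(H_j)\big).
\]
The forms $H\mapsto\ell_j(H_l)$ with $j\in J$ and $1\leq l\leq n$ are independent. Hence so are the rows $(j,l)$ of $R_1$ with $j\in J$ and $l\neq j$. Choose a nonzero maximal minor of these rows. The corresponding minor of $R_{G(x)}$ is a Laurent polynomial in $x$ with that leading coefficient, so it is nonzero somewhere on the unit circle. Remark \ref{rem:generic} completes the proof.
\end{proof}

\begin{theorem}\label{thm:dimension}
The joint distribution of $n$ orthogonally induced states has the following properties.
\begin{enumerate}[(i)]
\item If $n<rd_B$, then $\mathbb Q_n$ is absolutely continuous with respect to $\mathbb P_n$. In particular, $\mathbb P_n(\Sigma_n)>0$ and $\dim\Sigma_n=\dim\mathcal D^n$.
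\item If $n\geq rd_B$, then $\mathbb P_n(\Sigma_n)=0$, and
\[
\dim\mathcal D^n-\dim\Sigma_n=
\begin{cases}
(n-1)(n+1-d_B^2) & \text{if } d_A\geq d_B,\\
d_A^2-1 & \text{if } d_A<d_B.
\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal D^\circ\subset\mathcal D$ be the manifold of states of rank $r$. On the open set of tuples whose members have rank $r$, the map $\mu$ is a submersion onto $(\mathcal D^\circ)^n$. Hence $\mathbb P_n$ has the same null sets as the volume measure of $(\mathcal D^\circ)^n$. Almost every frame $G$ lies in this open set, and there $\ker d\mu=\{(iG_jH_j)_j:H_j=H_j^*\}$.

The map $\gamma$ is also a submersion at $G$, because the tangent vector $\dot G_l=\frac12\sum_jY_{jl}G_j$ is sent to $Y\in\mathcal Y$. Since $d\mu$ and $d\gamma$ are both onto, the cokernels of $d\mu|_{\ker d\gamma}$ and $d\gamma|_{\ker d\mu}$ are both isomorphic to $T_G\mathbb S^n/(\ker d\mu+\ker d\gamma)$. The differential of $\mu|_{\mathcal V_n}$ therefore has a cokernel of dimension
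\begin{equation}\label{eq:corank}
n(n-1)-\rank R_G.
\end{equation}

If $n<rd_B$, then Lemma \ref{lem:rank} with $J=\{1,\dots,n\}$ shows that \eqref{eq:corank} vanishes almost everywhere. Preimages of null sets under a submersion are null, which proves (i).

If $d_A\geq d_B$ and $n\geq d_B^2$, then Lemma \ref{lem:rank} with $|J|=d_B^2-1$ shows that \eqref{eq:upper} is almost surely an equality. Substituting in \eqref{eq:corank} gives the first formula in (ii). If $d_A<d_B$, then $n\geq rd_B$ forces $n=m$. In that case
\begin{equation}\label{eq:basis}
\rho_1+\dots+\rho_m=d_BI,
\end{equation}
so $\Sigma_m$ is the graph of an affine map over $\Sigma_{m-1}$. By (i), its codimension is $\dim\mathcal D=d_A^2-1$. In both cases the codimension is positive, so $\mathbb P_n(\Sigma_n)=0$.
\end{proof}

\subsection{Recovering the vectors}

Changing the phases of the vectors, or the basis of the environment, changes neither their orthogonality nor their marginals. We now determine, for $d_A\geq d_B$, when this is the only ambiguity.

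\begin{definition}
A frame $G$ is \textit{determined by its marginals} if every frame $G'$ with $\mu(G')=\mu(G)$ has the form $G_j'=e^{i\theta_j}G_jW$, with $\theta_j\in\mathbb R$ and a single $W\in\unitary(d_B)$.
\end{definition}

\begin{lemma}\label{lem:stabilizer}
Let $d_A>d_B$ and $n=d_B^2$. For almost every frame, with span $\mathcal K$, the only $W\in\unitary(d_B)$ with $\mathcal KW=\mathcal K$ are scalars.
\end{lemma}

\begin{proof}
Let $E_p$ be the diagonal matrix units on $\mathcal H_A$. The matrices $B_p=\sum_jG_j^*E_pG_j$ do not depend on the choice of orthonormal basis of $\mathcal K$. Hence $\mathcal KW=\mathcal K$ implies $W^*B_pW=B_p$ for all $p$. Having only scalars in the commutant of the $B_p$ is a rank condition, so by Remark \ref{rem:generic} one example suffices.

Take a basis $v_1,\dots,v_{d_B}$ of $\mathbb C^{d_B}$ made of pairwise non-orthogonal unit vectors. Let $\mathcal K$ consist of the matrices whose $p$th row annihilates $v_p$ for $p\leq d_B$, whose next row is arbitrary, and whose remaining rows vanish. Then $\dim\mathcal K=d_B^2$ and $B_p=I-v_pv_p^*$ for $p\leq d_B$. A matrix $W$ commuting with these satisfies $Wv_p=w_pv_p$ and $v_p^*W=w_pv_p^*$ for some scalars $w_p$. Evaluating $v_p^*Wv_q$ in two ways gives $w_p=w_q$, so $W$ is a scalar.
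\end{proof}

The next proof uses the idea behind Connelly's theorem on generic global rigidity \cite{con}: two points in a generic fibre are critical for the same linear functions of the image.

\begin{theorem}\label{thm:rigidity}
Let $d_A\geq d_B$ and $n\geq2$. If $d_A>d_B$ and $n\geq d_B^2$, then a Haar frame is determined by its marginals with probability one. In all the other cases this probability is zero.
\end{theorem}

\begin{proof}
Almost surely every $G_j$ is injective. A frame with the same marginals is then $GU$ for a unique $U$, and the question is whether $U_1,\dots,U_n$ must be proportional.

Suppose first that $d_A>d_B$ and $n\geq d_B^2$. Any $d_B^2$ of the vectors form a Haar frame, so we may assume that $n=d_B^2$. Let $\mathcal Z$ be the space of complex $n\times n$ matrices $Y$ with zero diagonal such that $\Tr(YR_G(H))=0$ for all $H$. By \eqref{eq:upper}, $\dim\mathcal Z\geq n-1$. By Lemma \ref{lem:rank} with $J=\{1,\dots,n\}\setminus\{j\}$, almost surely no nonzero element of $\mathcal Z$ has vanishing $j$th column. The $j$th columns of the elements of $\mathcal Z$ therefore include every vector with zero $j$th entry. Moreover, $\mathcal Z$ is closed under adjoints, so it is spanned by $\mathcal Z\cap\mathcal Y$. With $\Psi_j=\Psi_j(Y)$ as in \eqref{eq:adjoint}, we conclude that
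\begin{equation}\label{eq:span}
\spn_{\mathbb C}\{\Psi_j(Y):Y\in\mathcal Z\cap\mathcal Y\}=\spn_{\mathbb C}\{G_l:l\neq j\}.
\end{equation}

Fix $Y\in\mathcal Z\cap\mathcal Y$. By \eqref{eq:adjoint}, each $G_j^*\Psi_j$ is Hermitian. With $L_j=(G_j^*G_j)^{-1}G_j^*$, the matrix
\[
T_j=\Psi_jL_j+L_j^*\Psi_j^*-L_j^*G_j^*\Psi_jL_j
\]
is then Hermitian and satisfies $T_jG_j=\Psi_j$. Define $\Lambda(\rho_1,\dots,\rho_n)=\sum_j\Tr(T_j\rho_j)$. The derivative of $\Lambda\circ\mu$ at $G$ in a direction $\dot G$ tangent to $\mathcal V_n$ is
\[
2\re\sum_j\langle\dot G_j,\Psi_j\rangle=\Tr\big(Y\,d\gamma(\dot G)\big)=0.
\]

The exceptional subset of $\Sigma_n$ in Remark \ref{rem:generic} has a null preimage, because $\mu|_{\mathcal V_n}$ has rank $\dim\Sigma_n$ almost everywhere. So for almost every $G$, the set $\Sigma_n$ is a smooth manifold near $\mu(G)$ with tangent space $d\mu(T_G\mathcal V_n)$, on which $\Lambda$ vanishes. It follows that \textit{every} frame $G'=GU$ in the same fibre is a critical point of $\Lambda\circ\mu$ on $\mathcal V_n$.

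Let $\mathcal K$ and $\mathcal K'$ be the spans of $G$ and $G'$. Moving $G'_j$ alone, in an arbitrary direction orthogonal to $\mathcal K'$, shows that $T_jG_j'\in\mathcal K'$. But $T_jG_j'=\Psi_jU_j$, and also $G_jU_j\in\mathcal K'$. Now \eqref{eq:span} gives $\mathcal KU_j=\mathcal K'$ for every $j$. By Lemma \ref{lem:stabilizer}, each $U_jU_l^*$ is a scalar, as required.

Suppose next that $2\leq n\leq d_B^2-1$, and consider
\[
g:\mathrm{SU}(d_B)^{n-1}\to\mathcal Y,\qquad g(U_2,\dots,U_n)=\gamma(G_1,G_2U_2,\dots,G_nU_n).
\]
We need a zero of $g$ outside the finite centre of its domain. The tangent space of the domain at the identity is complementary to the trivial directions, so by Lemma \ref{lem:rank} the map $g$ is almost surely a submersion there. If $n<d_B^2-1$, its zero set has positive dimension near the identity, and we are done.

If $n=d_B^2-1$, then $g$ maps a closed oriented manifold to a vector space of the same dimension, so it has degree zero. Translation by a central element preserves the orientation of the domain. It changes $g$ by conjugation with a diagonal unitary, which preserves the orientation of $\mathcal Y$. The central zeros are thus nondegenerate and all have the same sign, so there must be another zero.

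The only remaining case is $d_A=d_B$ and $n=m$. We apply the previous case to the first $m-1$ vectors and complete the new frame to a basis. The last marginals agree by \eqref{eq:basis}.
\end{proof}

For example, let the environment be one qubit. Any two states of rank at most two admit orthogonal purifications. The triples that do form a proper subset of full dimension, and the quadruples that do form a set of codimension three. For $d_A=2$, the three equations are \eqref{eq:basis}. For every $d_A\geq3$, four orthogonally induced states almost surely determine their purifications, up to phases and a rotation of the qubit.

\section{The support in large dimensions}

Theorem \ref{thm:dimension} shows that $\mathbb P_n(\Sigma_n)$ is positive for $n<rd_B$, but it gives no lower bound. We now show that this probability is close to one up to a constant fraction of the threshold. A second moment estimate first gives an exponentially small lower bound, and concentration of measure then places most independent tuples close to a well-behaved frame. This combination goes back to Frieze \cite{frieze}. A deterministic argument turns the approximate solution into an exact one.

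In view of Theorem \ref{thm:support}, all the estimates below are made under the assumption
\begin{equation}\label{eq:range}
d_B<n\leq\alpha\,rd_B,
\end{equation}
where $\alpha\in(0,1)$ is a small absolute constant that is chosen last. Note that \eqref{eq:range} implies $r>1/\alpha$ and $n\leq d_B^2$. The letter $C$ denotes absolute constants, independent of $\alpha$ and of the parameter $\eta$ below, whose value may change from line to line.

\subsection{Concentration of measure}

Let $f$ be a real $L$-Lipschitz function on a product of any number of unit spheres of $\mathbb C^M$, with the Euclidean distance and the product of the uniform measures. Then
\begin{equation}\label{eq:levy}
\Pr\Big(|f-\ex f|>CL\sqrt{u/M}\Big)\leq2e^{-u},\qquad u>0;
\end{equation}
see \cite[Chapter 5]{ledoux}. A standard Gaussian $p\times q$ matrix has expected operator norm at most $C(\sqrt p+\sqrt q)$ \cite[Section 4.4]{ver}. So if $G\sim\sigma$ and $\Pi$ is a fixed orthogonal projection of rank $r$ on $\mathcal H_A$, then
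\begin{equation}\label{eq:norms}
\ex\|G\|\leq\frac{C}{\sqrt r},\qquad \ex\|\Pi G\|\leq\frac C{\sqrt{d_A}}.
\end{equation}
These bounds also hold for a uniform unit vector $\Psi$ in a hyperplane $F^\perp$, with $F\in\mathbb S$. To see this, write $G=\beta F+\sqrt{1-|\beta|^2}\,\Psi$, where $\beta$ is centred and independent of $\Psi$, and apply Jensen's inequality in $\beta$.

By \eqref{eq:levy} with $u=d_B$, there is an absolute constant $C_0\geq1$ such that each of the events $\|G\|>C_0/\sqrt r$ and $\|\Pi G\|>C_0/\sqrt{d_A}$ has probability at most $2e^{-d_B}$.

\begin{definition}
A tuple $G\in\mathbb S^n$ is \textit{flat} if $\|G_j\|\leq C_0/\sqrt r$ and $\|G_j^*G_l\|\leq C_0^2/\sqrt{rd_A}$ for all $j\neq l$.
\end{definition}

Flatness is invariant under $G\mapsto GU$. Taking $\Pi$ to be the projection onto the range of $G_j$, we see that a tuple with law $\sigma^{\otimes n}$ is flat with probability at least $1-2n^2e^{-d_B}$.

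\subsection{The relative entropy}

The second moment that we need is governed by the overlap of two random purifications of the same induced state.

\begin{lemma}\label{lem:overlap}
Let $G\sim\sigma$, let $U$ be an independent Haar unitary in $\unitary(d_B)$, and put $q=\langle G,GU\rangle$. If $\alpha$ is small enough, then $\ex(1-|q|^2)^{-k}\leq C$ for $0\leq k\leq\alpha\,rd_B$.
\end{lemma}

\begin{proof}
Given $U$, the function $q$ is $2$-Lipschitz in $G$ and has mean $\Tr U/d_B$. By Schur--Weyl duality, $\ex|\Tr U|^{2j}\leq j!$ for all $j$. Since $rd_B=\min\{m,d_B^2\}$, these facts and \eqref{eq:levy} give an absolute constant $c>0$ with
\begin{equation}\label{eq:subgaussian}
\ex\exp\big(c\,rd_B|q|^2\big)\leq C.
\end{equation}

It remains to control the singularity at $|q|=1$. In an eigenbasis of $U$ we have $q=\sum_pw_pz_p$, where the $z_p$ are the eigenvalues and $w$ is an independent Dirichlet vector with all $d_B$ parameters equal to $d_A$. Let $\Delta(z)$ be the Vandermonde determinant and $N=\binom{d_B}2$. The inequality of arithmetic and geometric means gives
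\[
1-|q|^2=\sum_{p<p'}w_pw_{p'}|z_p-z_{p'}|^2\geq\frac14\,|\Delta(z)|^{2/N}\prod_p(d_Bw_p)^{2/d_B}.
\]
By the Weyl integration formula, $\ex|\Delta(z)|^{-2}=1/d_B!\leq1$. With $h=\lfloor d_A/2\rfloor$, the Dirichlet integral gives
\[
\ex\prod_p(d_Bw_p)^{-h}=d_B^{-hd_B}\frac{\Gamma(m)}{\Gamma(m-hd_B)}\left(\frac{\Gamma(d_A-h)}{\Gamma(d_A)}\right)^{d_B}\leq2^{hd_B}.
\]
If $0\leq s\leq rd_B/8$, then $s\leq N$ and $2s/d_B\leq h$. Independence and Jensen's inequality therefore yield $\ex(1-|q|^2)^{-s}\leq16^s$. Splitting at $|q|=1/2$ and using the Cauchy--Schwarz inequality with $s=2k$, we obtain
\[
\ex(1-|q|^2)^{-k}\leq\ex e^{2k|q|^2}+16^k\Pr(|q|>1/2)^{1/2}.
\]
By \eqref{eq:subgaussian}, both terms are at most $C$ when $\alpha$ is small.
\end{proof}

We write $D(\nu\|\nu')$ for the relative entropy. It is convex, weakly lower semicontinuous, and obeys the chain rule \cite{de}. Jensen's inequality gives, for $\nu\ll\nu'$ and any event $E$,
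\begin{equation}\label{eq:entropy}
D(\nu\|\nu')\leq\log\int\Big(\frac{d\nu}{d\nu'}\Big)^2d\nu',\qquad
\nu(E)\log\frac1{\nu'(E)}\leq D(\nu\|\nu')+\log2.
\end{equation}

\begin{prop}\label{prop:entropy}
If \eqref{eq:range} holds and $\alpha$ is small enough, then $D(\mathbb Q_n\|\mathbb P_n)\leq Cn$.
\end{prop}

\begin{proof}
For a subspace $\mathcal K\subset\mathcal H$, let $\nu_{\mathcal K}$ be the law of the marginal of a uniform unit vector in $\mathcal K^\perp$. This is the conditional law of $\rho_{k+1}$ given the first $k$ vectors of a Haar frame, when they span $\mathcal K$. By the chain rule and convexity, it suffices to prove that $\ex D(\nu_{\mathcal K}\|\mathbb P_1)\leq C$ for a Haar subspace $\mathcal K$ of dimension $1\leq k<n$.

Let $P$ be the projection onto $\mathcal K$ and put $p_\varepsilon=\sigma(\|P(G)\|_2\leq\varepsilon)$. Conditioning $\sigma$ on this event gives a law for $GG^*$ that converges weakly to $\nu_{\mathcal K}$ as $\varepsilon\to0$. Its density with respect to $\mathbb P_1$ is
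\[
f_\varepsilon(GG^*)=p_\varepsilon^{-1}\Pr\nolimits_U\big(\|P(GU)\|_2\leq\varepsilon\big).
\]
With $G$, $U$ and $\mathcal K$ independent, we thus have
\begin{equation}\label{eq:second}
\ex\int f_\varepsilon^2\,d\mathbb P_1=p_\varepsilon^{-2}\Pr\big(\|P(G)\|_2\leq\varepsilon,\ \|P(GU)\|_2\leq\varepsilon\big).
\end{equation}

Condition on $G$ and $U$. By unitary invariance, we may take $\mathcal K=\mathbb C^k\subset\mathbb C^m$ to be fixed and replace $(G,GU)$ by $(x,\,qx+\sqrt{1-|q|^2}\,y)$, where $(x,y)$ is a Haar orthonormal pair. The first $k$ coordinates of a uniform unit vector in $\mathbb C^M$, $M>k$, have density $\kappa_M(1-|z|^2)^{M-k-1}$ on the unit ball, where $\kappa_M=\pi^{-k}(M-1)\cdots(M-k)$. Hence $p_\varepsilon\sim\kappa_mv_\varepsilon$, where $v_\varepsilon$ is the volume of the $\varepsilon$-ball in $\mathbb C^k$.

The restriction $P_x$ of $P$ to $x^\perp$ satisfies $\det(P_xP_x^*)=1-|Px|^2$. So, given $x$ with $|Px|\leq\varepsilon$, the density of $Py$ is at most $\kappa_{m-1}/(1-\varepsilon^2)$. The second event in \eqref{eq:second} confines $Py$ to a ball of volume $v_\varepsilon(1-|q|^2)^{-k}$. Therefore
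\[
\ex\int f_\varepsilon^2\,d\mathbb P_1\leq\frac{\kappa_{m-1}v_\varepsilon}{(1-\varepsilon^2)p_\varepsilon}\,\ex(1-|q|^2)^{-k}.
\]
Since $\kappa_{m-1}\leq\kappa_m$, Lemma \ref{lem:overlap} bounds the limit of the right side by $C$. The first inequality in \eqref{eq:entropy}, lower semicontinuity, Fatou's lemma and Jensen's inequality now give the claim.
\end{proof}

\subsection{Regular frames}

To correct an approximately orthogonal tuple, we need $R_G$ to stay uniformly surjective under perturbations. We measure their effect with the norms
\[
\|X\|_{(t)}=\inf\big\{\|X_1\|_2+t\|X_2\|:X=X_1+X_2\big\},\qquad t>0.
\]
Directly from the definition, $\|X\|_{(t)}\leq\min\{\|X\|_2,t\|X\|\}$, and for any matrix $M$ of compatible size,
\begin{equation}\label{eq:holder}
\|MX\|_2\leq\max\big\{\|M\|,\|M\|_2/t\big\}\,\|X\|_{(t)}.
\end{equation}
In the next definition, $C_1$ is a large absolute constant fixed by the proof of Lemma \ref{lem:regular}.

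\begin{definition}
Let $0<\eta<1$. A frame $F$ is \textit{$\eta$-regular} if, for each $j$, we have $\|F_j\|\leq C_0/\sqrt r$ and every unit vector $\Psi\in\spn\{F_l:l\neq j\}$ satisfies
\begin{align}
\|\Psi\|_{(\eta r/\sqrt{d_A})}&\leq C_1\eta\sqrt{r/d_A},\label{eq:reg1}\\
\|F_j^*\Psi\|_{(\eta\sqrt r)}&\leq C_1\eta/\sqrt{d_A},\label{eq:reg2}\\
\|\im(F_j^*\Psi)\|_2&\geq1/(4\sqrt{d_A}).\label{eq:reg3}
\end{align}
\end{definition}

\begin{lemma}\label{lem:regular}
If \eqref{eq:range} holds and $\alpha$ is small enough in terms of $\eta$, then a Haar frame is $\eta$-regular with probability at least $1/2$.
\end{lemma}

\begin{proof}
We use the net argument familiar from Milman's proof of Dvoretzky's theorem. Condition on $F_j$ and assume that $\|F_j\|\leq C_0/\sqrt r$. The other vectors form a Haar frame in $F_j^\perp$. The left sides of \eqref{eq:reg1}--\eqref{eq:reg3} are real seminorms $N_1,N_2,N_3$ of $\Psi$, with Lipschitz constants at most $L_1=1$ and $L_2=L_3=C_0/\sqrt r$. Let $\overline N_s$ be the mean of $N_s$ over the unit sphere of $F_j^\perp$. By \eqref{eq:norms},
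\[
\overline N_1\leq C\eta\sqrt{r/d_A},\qquad\overline N_2\leq C\eta/\sqrt{d_A}.
\]
Invariance under $\Psi\mapsto i\Psi$ gives
\[
\ex N_3^2=\frac12\ex\|F_j^*\Psi\|_2^2=\frac{d_B-\|F_j^*F_j\|_2^2}{2(m-1)}\geq\frac{1-1/d_B}{2d_A}.
\]
By \eqref{eq:levy}, the variance of $N_3$ is at most $C/(rm)$. Since $d_B\geq r>1/\alpha$, it follows that $\overline N_3\geq1/(2\sqrt{d_A})$ for small $\alpha$.

Take a $1/10$-net, with at most $e^{7n}$ points, of the unit sphere of coefficient vectors $(y_l)_{l\neq j}$. For each $y$ in the net, $\Psi=\sum_ly_lF_l$ is uniform on the unit sphere of $F_j^\perp$. By \eqref{eq:levy} with $u=8n$, outside an event of probability $6e^{-n}$ all the net points satisfy
\[
|N_s(\Psi)-\overline N_s|\leq\tau_s:=CL_s\sqrt{\alpha r/d_A},\qquad s=1,2,3.
\]
The supremum $S$ of $N_s$ over all unit vectors in $\spn\{F_l:l\neq j\}$ then obeys $S\leq\overline N_s+\tau_s+S/10$, and the infimum is at least $\overline N_s-\tau_s-S/10$. So on these unit vectors
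\[
\tfrac89\overline N_s-\tfrac{10}9\tau_s\leq N_s\leq\tfrac{10}9(\overline N_s+\tau_s).
\]
For small $\alpha\leq\eta^2$, this gives \eqref{eq:reg1}--\eqref{eq:reg3} with an absolute constant $C_1$. Summing over $j$, the probability of failure is at most $n(6e^{-n}+2e^{-d_B})$, which is below $1/2$ by \eqref{eq:range} when $\alpha$ is small.
\end{proof}

The correction is made by a penalized minimization, as in Ekeland's variational principle \cite{eke}.

\begin{lemma}\label{lem:correction}
There is an absolute constant $\eta\in(0,1)$ with the following property. If $G\in\mathbb S^n$ is flat, $F$ is an $\eta$-regular frame, and
\[
\sum_j\|G_j-F_j\|_2^2\leq\eta^2r/d_A,
\]
then $GU$ is a frame for some $U\in\unitary(d_B)^n$.
\end{lemma}

\begin{proof}
Put $\delta(U)=\big(\sum_l\|U_l-I\|_2^2\big)^{1/2}$, and let $U$ minimize
\begin{equation}\label{eq:penalty}
\|\gamma(GU)\|_2+\frac{\delta(U)}{8\sqrt{d_A}}
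\end{equation}
over $\unitary(d_B)^n$. Regard the tuples as $m\times n$ matrices, so that $F$ is an isometry. Then
\[
\|\gamma(G)\|_2\leq2\|G-F\|_2+\|G-F\|_2^2\leq3\eta\sqrt{r/d_A}.
\]
Comparing $U$ with the identity in \eqref{eq:penalty} gives $\delta(U)\leq24\eta\sqrt r$.

Fix $j$ and a unit vector $y\in\mathbb C^n$ with $y_j=0$. Set $\Psi=\sum_ly_lF_l$ and $X_j(y)=\sum_ly_l(G_jU_j)^*G_lU_l$. Then
\begin{align*}
X_j(y)-F_j^*\Psi={}&(U_j^*-I)F_j^*\Psi+U_j^*(G_j-F_j)^*\Psi\\
&+U_j^*G_j^*\sum_ly_l(G_l-F_l)+U_j^*\sum_ly_lG_j^*G_l(U_l-I).
\end{align*}
We bound the four terms in the Hilbert--Schmidt norm. By \eqref{eq:holder} and \eqref{eq:reg2}, the first is at most $24C_1\eta/\sqrt{d_A}$. Since $\|G_j-F_j\|\leq2C_0/\sqrt r$, the second is at most $2C_0C_1\eta/\sqrt{d_A}$ by \eqref{eq:holder} and \eqref{eq:reg1}. By flatness and the Cauchy--Schwarz inequality, the last two are at most $C_0\eta/\sqrt{d_A}$ and $24C_0^2\eta/\sqrt{d_A}$. For a small absolute $\eta$, \eqref{eq:reg3} and homogeneity now give
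\begin{equation}\label{eq:gradient}
\|\im X_j(y)\|_2\geq\frac{|y|}{8\sqrt{d_A}}\qquad\text{whenever }y_j=0.
\end{equation}

Suppose that $Y=\gamma(GU)\neq0$. Let $Y^{(j)}$ be its $j$th column, and put $H_j=-\im X_j(Y^{(j)})$ and $h=\big(\sum_j\|H_j\|_2^2\big)^{1/2}$. By \eqref{eq:gradient}, $h\geq\|Y\|_2/(8\sqrt{d_A})>0$. Along the curve $(U_je^{itH_j})_j$, formula \eqref{eq:adjoint} shows that the first term of \eqref{eq:penalty} has derivative
\[
\frac{\Tr(YR_{GU}(H))}{\|Y\|_2}=-\frac{2h^2}{\|Y\|_2}\leq-\frac h{4\sqrt{d_A}}
\]
at $t=0$. For $t>0$, the second term increases by at most $th/(8\sqrt{d_A})$. This contradicts minimality, so $\gamma(GU)=0$.
\end{proof}

\subsection{Independent induced states}

\begin{theorem}\label{thm:typical}
There is an absolute constant $\alpha>0$ such that, for all $d_A,d_B\geq2$ and $n\leq\alpha\,rd_B$,
\[
\mathbb P_n(\Sigma_n)\geq1-e^{-d_B/2}.
\]
\end{theorem}

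\begin{proof}
By Theorem \ref{thm:support} we may assume \eqref{eq:range}. Fix $\eta$ as in Lemma \ref{lem:correction}, and let $\mathcal R$ be the compact set of $\eta$-regular frames. Define
\[
\mathcal A=\mu^{-1}(\mu(\mathcal R))=\{FW:F\in\mathcal R,\ W\in\unitary(d_B)^n\}\subset\mathbb S^n.
\]
Lemma \ref{lem:regular} gives $\mathbb Q_n(\mu(\mathcal R))\geq1/2$. Proposition \ref{prop:entropy} and the second inequality in \eqref{eq:entropy} then give
\[
\sigma^{\otimes n}(\mathcal A)=\mathbb P_n(\mu(\mathcal R))\geq e^{-Cn}.
\]
The distance to $\mathcal A$ is $1$-Lipschitz and vanishes on $\mathcal A$, so by \eqref{eq:levy} its mean is at most $C\sqrt{n/m}$. By \eqref{eq:levy} again, with probability at least $1-2e^{-n}$ a tuple $G\sim\sigma^{\otimes n}$ lies within distance
\[
C\sqrt{n/m}\leq C\sqrt{\alpha r/d_A}\leq\eta\sqrt{r/d_A}
\]
of some $FW\in\mathcal A$, provided that $\alpha$ is small.

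If $G$ is also flat, then Lemma \ref{lem:correction} applies to $GW^{-1}$ and $F$, and hence $\mu(G)\in\Sigma_n$. The probability of failure is at most $2e^{-n}+2n^2e^{-d_B}\leq4d_B^4e^{-d_B}$. Since $d_B>1/\alpha$, this is at most $e^{-d_B/2}$ for small $\alpha$.
\end{proof}

Theorems \ref{thm:support}, \ref{thm:dimension} and \ref{thm:typical} together describe how long a sequence of independent states remains compatible with orthogonality.

\begin{corollary}
Let $\rho_1,\rho_2,\dots$ be independent induced states, and let $n_*$ be the largest $n$ for which the first $n$ of them admit orthogonal purifications in $\mathcal H_A\otimes\mathcal H_B$. Then almost surely
\[
d_B\leq n_*\leq rd_B-1,
\]
and the upper bound is attained with positive probability. Moreover, $n_*\geq\lfloor\alpha\,rd_B\rfloor$ with probability at least $1-e^{-d_B/2}$.
\end{corollary}

\begin{remark}
In the regime $d_A/d_B\to c\in(0,\infty)$ of \cite{grass}, the number $n_*$ is therefore, with probability tending to one, of the same order as the dimension $m$ of the whole space. Our argument gives only a small value of $\alpha$. It does not decide whether $n_*/(rd_B)$ converges to $1$ in probability.
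\end{remark}

\end{document}
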